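# Third-Order Optimal Quickest Change Detection for Unnormalized Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the pre- and post-change densities are known only up to normalizing constants, the score-based CUSUM (SCUSUM) algorithm of Wu, Diao, Banerjee, Ding and Tarokh has delay about $\log\gamma/(\lambda\mathbb D_F)$, where $\gamma$ is the required mean time to a false alarm. This exceeds the optimal delay by the factor $1/\rho$, where the efficiency $\rho=\lambda\mathbb D_F/\mathbb D_{KL}$ can be arbitrarily small. We construct a rule that evaluates the unnormalized densities only at the observed points and meets the same false alarm constraint. Its Pollak delay is within $o(1)$ of the best delay achievable with fully known densities. Over models with efficiency at least $\rho$ and bounded chi-square divergence, its excess delay is at most $\gamma^{-\min(\rho,1/2)}$ up to logarithmic factors, in every dimension. We prove that no rule with a finite query budget has a better exponent, and that under Lorden's criterion no such rule can remove the factor $1/\rho$.

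**Index Terms:** Quickest change detection, Unnormalized models, Hyvärinen score, Shiryaev–Roberts procedure, Third-order optimality

## I. Introduction

A monitoring system must raise an alarm soon after the law of its data changes, while keeping the mean time to a false alarm above a level $\gamma$. For independent observations with known densities, this problem is well understood. In [2], the CUSUM algorithm is shown to be asymptotically optimal for a delay that is maximized over change points and histories, and in [3] it is shown to be exactly optimal. In [4], the delay is instead averaged over histories, and a randomized Shiryaev–Roberts rule is shown to be within $o(1)$ of the optimum. This property is called third-order optimality [5]. Under both criteria the optimal delay grows like $\log\gamma/\mathbb D_{KL}$.

These rules need the likelihood ratio, which is unavailable when the densities contain intractable normalizing constants. In [1], Wu et al. replace the log-likelihood ratio by a multiple $\lambda$ of a difference of Hyvärinen scores [6]. Their main theorem gives the delay $\log\gamma/(\lambda\mathbb D_F)$ to first order, where $\mathbb D_F$ is the Fisher divergence.

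Several later works narrow the gap to the optimum. In [7], the scores are weighted by a matrix, and in [8] they are integrated over noise levels. The closest result is [9]. It assumes an oracle for unbiased estimates of the log-ratio of the normalizing constants, and with $i$ calls per observation it obtains the first-order delay $\log\gamma/(\mathbb D_{KL}-O(1/i))$. In [10], Markov chain simulation yields nearly log-optimal e-values when the chain mixes well. In [11], a conformal detector attains $\log\gamma/\mathbb D_{KL}$ to first order in a regime where the change point tends to infinity. All of these guarantees concern the leading term.

We determine the cost of the unknown normalizing constants down to a vanishing remainder. The idea is that the stream itself supplies pre-change samples. A Shiryaev–Roberts chart trained on them handles late changes. A score-based test with a low initial threshold handles changes that come before training is possible. We call the combination the Score-Guarded Shiryaev–Roberts (SGSR) algorithm. Our contributions are as follows.

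1. SGSR meets the false alarm constraint under the same condition on $\lambda$ as SCUSUM (Theorem 5). It needs no sampler, mixing assumption or integration of the densities.
2. Under a second moment condition, SGSR is third-order optimal for Pollak's criterion, over all change points, and it keeps the first-order Lorden guarantee of SCUSUM. When tuned for efficiency at least $\rho$, its excess delay is at most $\gamma^{-\min(\rho,1/2)+o(1)}$ on a class defined by moment bounds (Theorem 6).
3. This exponent is optimal for every $\rho\in(0,1)$. Under Lorden's criterion, SCUSUM is minimax on the same class up to an additive constant (Theorem 9).

Training a chart on its own stream goes back to self-starting charts [12], and conservative calibration from estimated distributions is studied in [13], [14]. We also use window limitation as in [15] and the integral delay of [16].

Section II states the problem and Section III defines the algorithm. Section IV contains its analysis, Section V the lower bounds, and Section VI some closing comments.

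## II. Classical and Score-based Quickest Change Detection

### A. Problem Formulation

Let $p_\infty\ne p_1$ be positive densities on $\mathbb R^d$. Under $P_\nu$ the observations $X_n$ are independent, with density $p_\infty$ for $n<\nu$ and $p_1$ for $n\ge\nu$. Rules may be randomized, and $\mathcal F_n$ contains the observations and the randomization up to time $n$. The delays of Lorden and Pollak are
$$\mathcal L_{\rm WADD}(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathcal L_{\rm CADD}(T)=\sup_\nu\mathbb E_\nu[T-\nu\mid T\ge\nu].$$
The second supremum is over $\nu$ with $P_\infty(T\ge\nu)>0$. Our benchmark is
$$D^*(\gamma)=\inf\{\mathcal L_{\rm CADD}(T):\mathbb E_\infty T\ge\gamma\},$$
where the rules $T$ have full knowledge of both densities.

### B. The Likelihood Ratio-based Shiryaev–Roberts Statistic

Write $L=p_1/p_\infty$, $L_n=L(X_n)$ and $I=\mathbb D_{KL}(P_1\|P_\infty)$. The Shiryaev–Roberts statistic is defined by $R_0=0$ and
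$$R_n=(1+R_{n-1})L_n=\sum_{\nu=1}^n\prod_{i=\nu}^nL_i .$$
A change of measure in each term gives, for every stopping time $\sigma$,
$$\mathbb E_\infty\sum_{n<\sigma}R_n=\sum_{\nu\ge1}\mathbb E_\nu(\sigma-\nu)^+\le\mathcal L_{\rm CADD}(\sigma)\,\mathbb E_\infty\sigma. \tag{1}$$

### C. Issues with the Score-based CUSUM Algorithm

We are given only unknown positive multiples $\tilde p_\infty,\tilde p_1$ of the densities. Thus $r=\tilde p_1/\tilde p_\infty$ can be evaluated, and $L=a_0r$ for an unknown $a_0>0$. Following [1], let
$$\mathcal S_H(x,P)=\tfrac12\|\nabla\log p(x)\|^2+\Delta\log p(x),\qquad z(x)=\lambda\big(\mathcal S_H(x,P_\infty)-\mathcal S_H(x,P_1)\big).$$
Under the regularity conditions of [6], $\mathbb E_1z=\lambda\mathbb D_F$, where $\mathbb D_F=\frac12\mathbb E_1\|\nabla\log r\|^2$. We make two assumptions.

- **(A1)** $\mathbb E_\infty e^{z}\le1$ and $\mu:=\mathbb E_1z>0$.
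- **(A2)** $v:=\mathbb E_1(\log^+L)^2<\infty$.

Assumption (A1) is that of [1]. Assumption (A2) is additional, and a second moment of $\log L$ is also assumed in the third-order theory for known densities [5]. Since $\mathbb E_1e^{z-\log L}\le1$, Jensen's inequality gives $\mu\le I$. The bound $x^2\le2e^x$ for $x\ge0$ gives $\mathbb E_1(z^+)^2\le4+2v$.

By [1, Theorems 3 and 4], SCUSUM with threshold $\log\gamma$ has $\mathbb E_\infty T\ge\gamma$, and both of its delays are asymptotic to $\log\gamma/\mu$. Its excess over $D^*(\gamma)$ therefore diverges whenever $\mu<I$.

For a single fixed model, one could compute $a_0$ in advance at some unbounded cost. The effect of not knowing $a_0$ is therefore best measured uniformly over a class.

**Definition 1.** For $\rho\in(0,1)$ and $B>1$, the class $\mathcal C(\rho,B)$ consists of all models $(\tilde p_\infty,\tilde p_1,\lambda)$, in all dimensions, that satisfy (A1) and
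$$\mu\ge\rho I,\qquad I\ge1/B,\qquad\mathbb E_\infty L^2\le B.$$

These models satisfy (A2) with $v\le B$.

## III. Score-Guarded Quickest Change Detection

Let $w=\lceil\log^3\gamma\rceil$ and choose a tuning parameter $\delta\in[\gamma^{-1/2},w^{-3}]$. For $k\ge0$ put
$$m_*=\big\lfloor\sqrt{\gamma/\log\gamma}\big\rfloor,\qquad m_k=\min(2^kw^8,m_*),\qquad h_k=\frac{1-w\delta}{\gamma}+\frac{\delta}{m_k^2}.$$
Epoch $k$ is the time interval $(t_k,t_{k+1}]$, where $t_0=0$ and $t_{k+1}=t_k+m_k^2$.

### A. The Guard

A test is started at every time $j$. It signals at time $t\in[j,j+w)$ if
$$\sum_{i=j}^tz(X_i)\ge\log\frac{j\wedge\gamma}{\delta}.$$
By (A1) and Ville's inequality, test $j$ signals with $P_\infty$-probability at most $\delta/(j\wedge\gamma)$.

### B. The Trained Charts

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. A *chart* with factors $\xi_i$ and threshold $A$ signals at time $t$ if
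$$\tilde R_t:=\sum_{j=t-w+1}^t\prod_{i=j}^t\xi_i\ \ge\ A+U_t .$$

Chart $k$ is trained on epoch $k$. Write $m=m_k$, $h=h_k$ and $\eta=\sqrt w/m$. Let $\hat F(y)$ be the fraction of the $m^2$ values $r(X_i)$ in the epoch that are at least $y$. Let $V$ be a random variable in $(0,\infty]$ with the finitely supported law
$$\Pr(V\ge y)=\min\Big\{1,\big(\hat F(y)^{1/2}+\eta\big)^2\Big\},\qquad0<y<\infty.$$
Two numbers are computed from this law.

- **The scale $a$** solves $\mathbb E\min(aV,m)=1$. It exists and is unique, because the left side increases continuously from $w/m$ to $m$.
- **The threshold $A$** is the largest number for which a chart with i.i.d. factors distributed as $\min(aV,m)$ signals during $m$ given consecutive times with probability $mh$. It exists because this probability is continuous in $A$, equals $1$ at $A=-1$ and tends to $0$, while $mh\le2/m<1$.

Chart $k$ uses this threshold and the factors $\tilde L_i=\min(ar(X_i),m)$. It is active during
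$$J_k=(t_{k+2}-m_k,\ t_{k+3}+m_k].$$

### C. The SGSR Algorithm

> **Algorithm 1 (SGSR).** At each time $t=1,2,\dots$:
> 1. Evaluate $r(X_t)$ and $z(X_t)$.
> 2. If the guard or an active chart signals, stop and set $T_{\rm SGSR}=t$.
> 3. If $t=t_{k+1}$ for some $k$, train chart $k$.

The model is used only in step 1. Training involves only a known distribution on the half-line. The number $h_k$ is the false alarm rate allowed to chart $k$. Its term $\delta/m_k^2$ lowers the thresholds of the early charts, which compensates for their short training.

## IV. Delay and False Alarm Analysis of the SGSR Algorithm

Lemma 1 bounds windowed passage times, and Lemma 2 gives lower bounds on $D^*(\gamma)$. Lemmas 3 and 4 describe one trained chart. Theorems 5 and 6 then treat false alarms and delay.

Throughout, $C$ and $c$ are positive constants that may change from line to line. In this section they depend only on upper bounds for $v$ and $1/\mu$, and $\gamma$ is assumed large in terms of these bounds. We write $T=T_{\rm SGSR}$ and $S(t)=P_\infty(T>t)$.

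**Lemma 1 (Windowed passage times).** *Let $\zeta_i$ be i.i.d. with mean $\mu_0\ge c$ and $\mathbb E(\zeta_1^+)^2\le C$. Let $0\le u_j\le u$ for all $j$, where $1\le u\le2\log\gamma$. Let $N$ be the first $t$ such that $\sum_{i=j}^t\zeta_i\ge u_j$ for some $j\ge1$ in $(t-w,t]$. Then*
$$\Pr(N>t)\le2e^{-t/(Cu)},\qquad\mathbb EN\le u_1/\mu_0+C.$$

*Proof.* By [17, Theorem 1], the mean overshoot of the random walk over any level $x\ge0$ is at most $\mathbb E(\zeta_1^+)^2/\mu_0$. By Wald's identity, its mean passage time is at most
$$x/\mu_0+C. \tag{2}$$
Cut time into stretches of length $\lceil2(u/\mu_0+C)\rceil\le w$. In each stretch, independently, the sum started at its first index reaches $u$ with probability at least $1/2$. This gives the tail bound.

If $N_1$ is the unrestricted passage time over $u_1$, then $N\le N_1+N\mathbb 1\{N>w\}$. The last term has mean $o(1)$ by the tail bound. ∎

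Applied to the guard, Lemma 1 gives, for $t\ge\nu-1$,
$$\mathbb E_\nu[(T-t)^+\mid\mathcal F_t]\le\frac1\mu\log\frac{(t+1)\wedge\gamma}{\delta}+C\le C\log\gamma. \tag{3}$$

**Lemma 2 (Bounds on the benchmark).**

*(i) $D^*(\gamma)\ge I^{-1}\log(\gamma/w)-C$.*

*(ii) For each $A>0$ there are $g\ge0$, $\kappa\in[A,CA]$ and an increasing function $Q$ with $Q(0)=-\kappa$ and $|Q(x)|\le C|x-A|$, such that every bounded stopping time $\sigma$ satisfies*
$$\sum_\nu\mathbb E_\nu(\sigma-\nu)^+=g\,\mathbb E_\infty\sigma-\kappa+\mathbb E_\infty\Big[Q^-(R_\sigma)+\sum_{n<\sigma}Q^+(R_n)\Big], \tag{4}$$
*where $Q^\pm=\max(\pm Q,0)$. Moreover, $g\le D^*(\gamma)+\kappa/\gamma$.*

*Proof.* (i) We follow the argument of [15]. Let $T'$ satisfy $\mathbb E_\infty T'\ge\gamma$ and have Pollak delay $D$. We may assume $D\le\log\gamma/I$. There is a $\nu$ with $P_\infty(T'<\nu+w\mid T'\ge\nu)\le w/\gamma$, since otherwise $\mathbb E_\infty T'<\gamma$. Under $P_\nu$ the same conditional probability is at least $1-D/w$. Wald's identity and the data processing inequality, applied to the data up to $T'\wedge(\nu+w-1)$, give
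$$I(D+1)\ge(1-D/w)\log(\gamma/w)-\log2\ge\log(\gamma/w)-C.$$

(ii) Start the Shiryaev–Roberts recursion at $x\ge0$. Let $f(x)$ be the $P_1$-mean of the first $n\ge1$ at which it is at least $A$. Then $f\ge1$ is finite and nonincreasing, and
$$f(x)=1+\mathbb E_1\big[f((1+x)L);\,(1+x)L<A\big].$$
The statistic dominates $x\prod_{i\le n}L_i$, so (2) gives $f(x)\le I^{-1}\log^+(A/x)+C$.

Put $Q(x)=\int_A^xf$, $\kappa=\int_0^Af\in[A,CA]$ and $g=\kappa-\mathbb E_\infty Q^-(L)\ge0$. Since $f$ is nonincreasing, $|Q(x)|\le(\kappa/A)|x-A|$. Next,
$$\mathbb E_\infty\big[Q^-(L)-Q^-((1+x)L)\big]=\int_0^x\mathbb E_\infty\big[Lf((1+y)L);(1+y)L<A\big]dy=\int_0^x(f-1)=Q(x)+\kappa-x.$$
Hence
$$\mathbb E_\infty[Q^-(R_{n+1})\mid\mathcal F_n]-Q^-(R_n)=R_n-g-Q^+(R_n).$$
Summing over $0\le n<\sigma$ and using (1) proves (4).

Finally, take $\sigma=T'\wedge j$ in (1) and (4), and let $j\to\infty$. This gives $\mathcal L_{\rm CADD}(T')\ge g-\kappa/\gamma$ whenever $\mathbb E_\infty T'\ge\gamma$. ∎

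Now fix a chart, drop the index $k$, and suppose that its training epoch precedes the change. Define the event
$$\mathcal G=\Big\{\sup_y\big|\hat F(y)^{1/2}-P_\infty(r\ge y)^{1/2}\big|\le\eta\Big\}.$$
Given the training data, let $q$ be the $P_\infty$-probability that the chart signals during $m$ given consecutive times, on new data with full windows. The errors are measured by
$$s=1+\sup_{x\le2m}x\,P_\infty(L\ge x)^{1/2},\qquad\varepsilon=\frac{ws\log\gamma}{m},\qquad\theta=P_1(L>m/2),$$
$$u=\log(2w/h)\le2\log\gamma,\qquad\omega=w^2\varepsilon+u^2\theta.$$
Put $b=a/a_0$, so that $\tilde L=\min(bL,m)$.

**Lemma 3 (Accuracy of training).**

*(i) For $\gamma$ above an absolute constant, $P_\infty(\mathcal G^c)\le\gamma^{-3}$. On $\mathcal G$ we have $\mathbb E_\infty\tilde L\le1$, $q\le mh$ and $A\le w/h$.*

*(ii) If $\omega$ is below a small constant, then on $\mathcal G$ we have $|b-1|\le C(\varepsilon+\theta)$. If also $A>0$, then $q\ge mh-Cmw^2\varepsilon/A$.*

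*Proof.* (i) By the quantile transform, it suffices to treat the empirical distribution function of uniform variables. The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By Chernoff's bound, the square roots differ by more than $\eta/2$ at a given point with probability at most $2e^{-w/4}$. Take a union bound over the points $(j/J)^2$, $0\le j\le J=\lceil2/\eta\rceil$, and use monotonicity between them. This gives $P_\infty(\mathcal G^c)\le2(J+1)e^{-w/4}\le\gamma^{-3}$.

On $\mathcal G$, the variable $V$ stochastically dominates $r(X)$ under $P_\infty$. Signals are monotone in the factors, so $\mathbb E_\infty\tilde L\le1$ and $q\le mh$. If $A>0$, Markov's inequality gives $mh\le mw/A$.

(ii) Let $\Delta_0(x)=\Pr(a_0V\ge x)-P_\infty(L\ge x)$. On $\mathcal G$, for $0<x\le2m$,
$$0\le\Delta_0(x)\le4\eta P_\infty(L\ge x)^{1/2}+4\eta^2\le\frac{12ws}{m(1\vee x)}. \tag{5}$$
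For $\beta\in[1/2,1]$, integrating (5) gives $\mathbb E\min(\beta a_0V,m)\le\beta+C\varepsilon$. For $\beta\in[1,2]$, the same expectation is at least $\beta\,\mathbb E_\infty[L;L\le m/2]=\beta(1-\theta)$. Therefore $1-C\varepsilon\le b\le1/(1-\theta)$. In particular, $b\in[1/2,2]$.

To compare $q$ with $mh$, replace the $m+w-1$ factors by independent copies of $\min(aV,m)$, one at a time. When factor $i$ is replaced, condition on the other factors and on the $U_t$. At most $w$ signals depend on factor $i$. At least one of them occurs exactly when that factor is at least some value $x^*$.

The replacement therefore raises the signal probability by at most $\mathbb E[\Delta_0(x^*/b);0<x^*\le m]$. All other factors have mean at most one, so Markov's inequality gives $\Pr(x^*\le x)\le w^2x/A$ for $x\ge1$. Split $(0,m]$ into $(0,1]$ and dyadic intervals, and apply (5). Each replacement then contributes at most $Cw^2\varepsilon/A$. ∎

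The next lemma concerns the chart *started afresh*. This means that it is run on new observations indexed from $1$, with the terms $j<1$ omitted from $\tilde R_t$. Let $\tau$ be its first signal, and put $d_\nu=\mathbb E_\nu(\tau-\nu)^+$.

**Lemma 4 (Delay of a trained chart).** *If $\omega$ is below a small constant, then on $\mathcal G$ we have $P_m(\tau>2m)\le\gamma^{-2}$, $d_m\le C\log\gamma$, and*
$$d_m\le D^*(\gamma)+\max\Big\{-1,\ C(\omega+w^2\delta)-\frac{\gamma\delta}{w^2m^2}\Big\}.$$

*Proof.* By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb E_1\log\tilde L\ge I-C|b-1|-\sqrt{v\theta}\ge I-C/u\ge I/2.$$
Apply Lemma 1 to the increments $\log\tilde L_i$ with the constant level $\log^+(A+1)\le u$. This gives
$$d_\nu\le I^{-1}\log^+(A+1)+C,\qquad P_\nu(\tau>t+j\mid\mathcal F_t)\le2e^{-j/(Cu)}\quad(t\ge\nu-1). \tag{6}$$
The first two claims follow. If $A<\gamma/w^2$, then (6) and Lemma 2(i) give $d_m\le D^*(\gamma)-1$. From now on assume $A\ge\gamma/w^2$, and let $\sigma=\tau\wedge m$.

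1) We first compare $\tilde R_n$ with $R_n$. For $n\ge\nu$ let $j=n-\nu+1$ and $\Lambda_{\nu,n}=\mathbb 1\{j\le w\}\prod_{i=\nu}^n\tilde L_i/L_i$. A change of measure gives
$$\mathbb E_\infty\sum_{n\le\sigma}|R_n-\tilde R_n|\le\sum_{\nu\le m}\sum_{n\ge\nu}\mathbb E_\nu\big[|1-\Lambda_{\nu,n}|;\tau\ge n\big].$$
We have $0\le\Lambda_{\nu,n}\le b^j$, with equality on the right unless $j>w$ or a factor is truncated. Hence
$$|1-\Lambda_{\nu,n}|\le|b^j-1|+\mathbb 1\{j>w\}+\sum_{i=\nu}^n\mathbb 1\{L_i>m/2\}.$$
Fix $\nu$ and sum over $n$, using (6). The first term contributes at most $Cu^2|b-1|$, because $u|b-1|\le C\omega$ is small. The second contributes at most $1/\gamma$. The third contributes at most $\sum_{i\ge\nu}P_\nu(\tau\ge i)\,\theta\,Cu\le Cu^2\theta$. Thus
$$\mathbb E_\infty\sum_{n\le\sigma}|R_n-\tilde R_n|\le Cm\omega. \tag{7}$$

2) We next apply (4) with this $A$. Since $\tilde R_\tau\ge A$, and $\tilde R_n<A+1$ for $n<\sigma$,
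$$Q^-(R_\sigma)\le\kappa\mathbb 1\{\tau>m\}+C|R_\sigma-\tilde R_\sigma|,\qquad Q^+(R_n)\le C|R_n-\tilde R_n|+C\mathbb 1\{\tilde R_n\ge A\}.$$
Here $P_\infty(\tilde R_n\ge A)\le w/A\le\omega$. Also, (6) gives $\sum_{\nu\le m}\mathbb E_\nu(\tau-m)^+\le Cu^2\le Cm\omega$. Combining these bounds with (4) and (7),
$$\sum_{\nu\le m}d_\nu\le gm-\kappa P_\infty(\tau\le m)+Cm\omega.$$
The windows are full from time $w$ on, so $P_\infty(\tau\le m)\ge q-w^2/A$. By Lemma 3(ii) and $\kappa\le CA$,
$$\frac1m\sum_{\nu\le m}d_\nu\le g-\kappa h+C\omega.$$

3) Deleting the first observation can only lower the later statistics, so $d_\nu$ is nonincreasing in $\nu$. Therefore $d_m$ is at most the average above. Lemma 2(ii) now gives
$$d_m\le D^*(\gamma)+\kappa\Big(\frac1\gamma-h\Big)+C\omega=D^*(\gamma)+\frac{\kappa w\delta}\gamma-\frac{\kappa\delta}{m^2}+C\omega.$$
The claim follows from $\gamma/w^2\le\kappa\le Cw/h\le Cw\gamma$. ∎

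**Theorem 5.** *There is an absolute constant $\gamma_0$ such that, for all $\gamma\ge\gamma_0$, all $\delta\in[\gamma^{-1/2},w^{-3}]$ and every model with $\mathbb E_\infty e^z\le1$,*
$$\mathbb E_\infty[T_{\rm SGSR}]\ge\gamma.$$

*Proof.* All constants in this proof are absolute. Suppose that $\mathbb E_\infty T<\gamma$, so that $T$ is almost surely finite. At most $\log\gamma$ epochs have $m_k<m_*$, and hence
$$\sum_kS(t_k)\le\log\gamma+1+\gamma/m_*^2\le C\log\gamma.$$

The guard causes the stop with probability at most $\sum_jS(j-1)\delta/(j\wedge\gamma)\le\delta(2+\log\gamma)$. Chart $k$ causes the stop while $\mathcal G_k$ fails with probability at most $\gamma^{-3}S(t_k)$.

For the remaining case, cover $J_k$ by consecutive blocks $(n,n+m_k]$. Their total length is at most $m_{k+2}^2+3m_k\le17m_k^2$. Training ends by time $n-w$, and the windows of the block begin after that time. By Lemma 3(i), the probability that $\mathcal G_k$ holds and chart $k$ causes the stop in this block is at most $S(n-w)m_kh_k$.

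Since $S$ is nonincreasing,
$$\sum_{\text{blocks}}m_kS(n-w)\le\min\Big\{17m_k^2S(t_k),\ \sum_{t_{k+2}\le t<t_{k+3}}S(t)+4m_kS(t_k)\Big\}.$$
Use the first bound for the term $\delta/m_k^2$ of $h_k$, and the second for the term $(1-w\delta)/\gamma$. Since $m_k/\gamma\le\delta$, adding all cases gives
$$1\le(1-w\delta)\frac{\mathbb E_\infty T}{\gamma}+C\delta\log\gamma<1-w\delta+C\delta\log\gamma.$$
This is impossible for large $\gamma$. ∎

**Theorem 6.** *(a) Assume (A1) and (A2), and take $\delta=w^{-3}$. As $\gamma\to\infty$,*
$$\mathcal L_{\rm CADD}(T_{\rm SGSR})=D^*(\gamma)+o(1),\qquad\mathcal L_{\rm WADD}(T_{\rm SGSR})\le(1+o(1))\frac{\log\gamma}{\mu}.$$

*(b) Let $\rho'=\min(\rho,1/2)$ and take $\delta=w^{18}\gamma^{-\rho'}$. There are $C$ and $\gamma_1$, depending only on $\rho$ and $B$, such that for $\gamma\ge\gamma_1$ and every model in $\mathcal C(\rho,B)$,*
$$\mathcal L_{\rm CADD}(T_{\rm SGSR})\le D^*(\gamma)+Cw^{20}\gamma^{-\rho'}.$$

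*Proof.* The Lorden bound follows from (3), and Theorem 5 gives $\mathcal L_{\rm CADD}(T)\ge D^*(\gamma)$. It remains to bound the conditional delay at each $\nu$.

1) *The errors are small.* In case (a), Markov's inequality gives $s\le1+\sqrt{2m}$. Since $m\ge w^8$, we get $w^2\varepsilon\le C\log\gamma/w$ and $u\le3\log m$. By (A2), $\theta\log^2m\to0$ as $m\to\infty$. Hence $\omega\to0$ uniformly over the charts.

In case (b), $s\le1+\sqrt B$ and $\theta\le2B/m$, so $\omega\le Cw^4/m\le Cw^{-4}$. Lemma 4 therefore applies in both cases.

2) *Early changes.* Let $\nu\le t_2\le5w^{16}$. By (3), the delay is at most $\mu^{-1}\log(5w^{16}/\delta)+C$. In case (a) this is $O(\log\log\gamma)$. In case (b) it is at most $I^{-1}\log(\gamma/w^2)+C$, because $\mu\ge\rho I$. By Lemma 2(i), it is below $D^*(\gamma)$ in both cases.

3) *Conditioning on survival.* We regard signals as defined at all times, even after $T$. Let $H=4m_*^2$. A signal at time $t$ depends only on the variables indexed by $(t-H,t]$, training included.

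By the block covering in the proof of Theorem 5, chart $k$ signals while active with $P_\infty$-probability at most $\gamma^{-3}+17(m_k^2/\gamma+\delta)$. An interval of length $H$ meets $J_k$ for at most $C\log\gamma$ indices $k$, and their $m_k^2$ sum to at most $Cm_*^2$. Including the guard, the interval contains a signal with probability at most $C(1/\log\gamma+\delta\log\gamma)\le1/4$. Independence now gives
$$S(jH)-S((j+1)H)\le\tfrac14S((j-1)H).$$
By induction, $S((j+1)H)\ge S(jH)/2$. Hence, for all $t$,
$$S(t-2H)\le8S(t). \tag{8}$$

Let $\nu\in(t_{k+2},t_{k+3}]$ and $m=m_k$. Only charts $k-1$, $k$ and $k+1$ can be active during $(\nu-m,\nu)$. Each signals there with probability at most $C/m$, by Lemma 3(i). The guard signals there with probability at most $2m\cdot\delta/m^2$. Thus $S(\nu-m)-S(\nu-1)\le(C/m)S(\nu-m-H)$. With (8), this gives
$$S(\nu-m)\le(1+C/m)S(\nu-1),\qquad S(t_k)\le8S(\nu-1). \tag{9}$$

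4) *Late changes.* For the same $\nu$, start chart $k$ afresh at time $\nu-m+1$, and let $\tau'$ be the time of its first signal. The change occurs at its $m$th observation. If $\tau'\le\nu+m$, the active chart also signals at $\tau'$, so $T\le\tau'$. Therefore
$$(T-\nu)^+\le(\tau'-\nu)^++\mathbb 1\{\tau'>\nu+m\}(T-\nu-m)^+.$$
Use this on $\mathcal G_k\cap\{T>\nu-m\}\in\mathcal F_{\nu-m}$, together with Lemma 4 and (3). On $\mathcal G_k^c$ use (3) alone. If $\bar d$ is the supremum of $d_m$ over training data in $\mathcal G_k$, then
$$\mathbb E_\nu(T-\nu)^+\le S(\nu-m)\big(\bar d+C\gamma^{-2}\log\gamma\big)+C\gamma^{-3}S(t_k)\log\gamma.$$
By (9), the conditional delay is at most $\bar d+C\log\gamma/m$. Since $\log\gamma/m\le\omega$, Lemma 4 gives
$$\mathbb E_\nu[T-\nu\mid T\ge\nu]\le D^*(\gamma)+\Big(C(\omega+w^2\delta)-\frac{\gamma\delta}{w^2m^2}\Big)^+.$$

In case (a), the last term tends to zero uniformly in $k$. In case (b), maximizing over $m$ gives
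$$\frac{Cw^4}m-\frac{\gamma\delta}{w^2m^2}\le\frac{Cw^{10}}{\gamma\delta}\le C\gamma^{-\rho'},$$
while $w^2\delta=w^{20}\gamma^{-\rho'}$. ∎

**Remark 1.** The multiplier $\lambda$ can be avoided at the cost of one more query per observation. Let $X'$ result from one Gaussian random-walk Metropolis step for $\tilde p_\infty$ started at $X$. Use the logarithm of the Besag–Clifford e-value of [10],
$$z=\log\frac{2r(X)}{r(X)+r(X')}.$$
Exchangeability gives $\mathbb E_\infty e^z=1$. The mean $\mathbb E_1z$ is the relative entropy between the law of $(X,X')$ and its symmetrization, which is positive because $r$ is not almost everywhere constant. The proofs above use $z$ only through (A1) and independence over time. With this guard, Theorem 5 holds for every model, and Theorem 6(a) needs only (A2).

## V. Lower Bounds

We now show that the exponent in Theorem 6(b) is optimal, even among rules with much more access to the model.

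**Definition 2.** A *finite-query rule* is a randomized algorithm that is given $\gamma,\rho,B,d,\lambda$ and the observations. It may query $\tilde p_\infty$, $\tilde p_1$ and all their derivatives at adaptively chosen points. It makes at most $M(t)<\infty$ queries by time $t$. The function $M$ may depend arbitrarily on $\gamma,\rho,B,d$, but not otherwise on the model.

Both SCUSUM and SGSR are finite-query rules. In this section, constants depend only on $\rho$ and $B$.

We reduce to a *letter problem* with parameter $p\in[2^{-1/\rho},1/2]$. Before the change, the letters are independent. Each is a hit, a visible miss or a hidden miss, with probabilities $p$, $p$ and $1-2p$. After the change, every letter is a hit.

Let $\varrho_n$ be the length of the current run of hits, with $\varrho_0=0$. Let $\Phi_p$ be the convex, decreasing, piecewise linear interpolation of the values $\Phi_p(p^i)=i$. Put
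$$x_p=\frac1{(1-p)\gamma},\qquad D_p(\gamma)=\Phi_p(x_p)-\frac1{1-p}=\frac{\log\gamma}{\log(1/p)}+O(1).$$

**Lemma 7 (The letter problem).**

*(i) Suppose that $\gamma\le\mathbb E_\infty T<\infty$ and $\mathcal L_{\rm CADD}(T)<\infty$. Then there are $n_0\ge1/x_p$ and an integer random variable $Y\ge1$ with*
$$P_\infty(\varrho_T=i)=n_0p^i\Pr(Y=i)\quad(i\ge1),\qquad\mathcal L_{\rm CADD}(T)\ge\mathbb EY-\frac1{1-p}\ge D_p(\gamma).$$

*(ii) Some rule has $\mathbb E_\infty T=\gamma$ and $\mathcal L_{\rm CADD}(T)\le D_p(\gamma)+C\log\gamma/\gamma$.*

*Proof.* (i) Let $n_i=\mathbb E_\infty\#\{0\le n<T:\varrho_n=i\}$ and $\pi_i=P_\infty(\varrho_T=i)$. Counting visits at times $1,\dots,T$ gives
$$n_i+\pi_i=pn_{i-1}\quad(i\ge1),\qquad n_0-1+\pi_0=(1-p)\mathbb E_\infty T.$$
So $n_0\ge(1-p)\mathbb E_\infty T$, and $y_i=n_ip^{-i}/n_0$ is nonincreasing with $y_0=1$. Here $R_n=(p^{-\varrho_n}-1)/(1-p)$, so (1) gives
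$$\mathcal L_{\rm CADD}(T)\ge\sum_{i\ge0}y_i-\frac1{1-p}.$$
Define $Y$ by $\Pr(Y>i)=y_i$. The formula for $\pi_i$ follows from the visit counts. It gives $\mathbb Ep^Y\le1/n_0\le x_p$, and so $\mathbb EY\ge\Phi_p(x_p)$ by Jensen's inequality.

(ii) We use a quasi-stationary start, as in [4]. Let $\hat p=p/(1-1/\gamma)$, and choose $Y$ supported on two adjacent integers with $\mathbb E\hat p^Y=x_p$. The rule keeps a counter $i$ and a target $y$. A hit increases $i$ by one. A miss resets $i$ to zero and redraws $y$ from the law of $Y$. The rule stops when $i=y$. Its initial law is
$$\Pr(i,y)=\frac{1-p}{1-1/\gamma}\,\hat p^{\,i}\Pr(Y=y),\qquad0\le i<y.$$
These weights sum to one, and one pre-change step multiplies each of them by $1-1/\gamma$. Hence $\mathbb E_\infty T=\gamma$, and the conditional delay at every $\nu$ is $\mathbb E(y-i)-1$.

Since $Y=O(\log\gamma)$ and $\hat p^Y=O(1/\gamma)$, this delay equals $\mathbb EY-1/(1-p)+O(\log\gamma/\gamma)$. Finally, $\mathbb EY=\Phi_p(\mathbb Ep^Y)$ and $\mathbb Ep^Y=x_p(1+O(\log\gamma/\gamma))$. ∎

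For a finite-query rule $T$, define
$$\mathcal R=\sup_{\mathcal C(\rho,B)}\big[\mathcal L_{\rm CADD}(T)-D^*(\gamma)\big],\qquad\mathcal W=\sup_{\mathcal C(\rho,B)}I\cdot\mathcal L_{\rm WADD}(T).$$
The next construction exploits the known insensitivity of scores to the weights of isolated components [18].

**Lemma 8 (Reduction).** *Let $B>2^{1/\rho}$. Let $T$ be a finite-query rule with $\mathbb E_\infty T\ge\gamma$ throughout $\mathcal C(\rho,B)$ and $\mathcal R<\infty$. For any finite set of values $p\in(2^{-1/\rho},1/2]$, there is a single letter rule $T^\circ$ such that, for each of them,*
$$\gamma\le\mathbb E_\infty T^\circ<\infty,\qquad\mathcal L_{\rm CADD}(T^\circ)\le D_p(\gamma)+\mathcal R+C\log\gamma/\gamma.$$
*For each such $p<1/2$, the conditional delay of $T^\circ$ after every pre-change word is at most $\mathcal W/\log(1/p)$.*

*Proof.* 1) *The models.* Take $d=1$. Let $\varphi$ be a smooth density supported on $[0,1]$ and positive on $(0,1)$, and let $\varphi_0$ be the standard normal density. For a large integer $K$, put $n=\lfloor K(1/p-2)\rfloor$ and choose $\ell_1,\dots,\ell_n\in\{3,\dots,K^2+2\}$. Define
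$$\bar p(x)=\varphi(x)+\varphi(x+2)+\frac{\varphi_0(x)}K,\qquad\tilde p_\infty(x)=\bar p(x)+\frac1K\sum_{j\le n}\varphi(x+\ell_j).$$
We call the last $n$ terms hidden bumps.

The function $\Psi(x)=\int_{-\infty}^x(\varphi(y+2)-\varphi(y))dy$ takes values in $[0,1]$, is supported on $[-2,1]$, and equals one on $[-1,0]$. Put
$$\Gamma=\int\frac\Psi{\bar p}\ge K,\qquad\psi(x)=\frac1K+\frac1\Gamma\int_{-\infty}^x\frac\Psi{\bar p},\qquad\tilde p_1=\psi^2\tilde p_\infty.$$
Both densities are smooth and positive, with Gaussian tails. The increase of $\psi$ over $[0,1]$ is at most $\int_0^1(K\varphi+\varphi_0)^{-1}$, which tends to zero as $K\to\infty$. The same argument applies on $[-2,-1]$. So $\psi\to0$ uniformly on $(-\infty,-1]$, and $\psi\to1$ uniformly on $[0,\infty)$.

It follows that $L$ is uniformly bounded and that $p_1\to\varphi$ in total variation. Also, $I\to\log(1/p)>1/B$ and $\mathbb E_\infty L^2\to1/p<B$.

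Fix $z_0<\log2$ that exceeds $\rho\log(1/p)$ for all the given $p$. Set $\lambda=z_0\Gamma\psi(0)/2$. Since $\tilde p_\infty\psi'=\Psi/\Gamma$, direct differentiation gives
$$z=-2\lambda\frac{(\tilde p_\infty\psi')'}{\tilde p_\infty\psi}=z_0\,\psi(0)\,\frac{\varphi(x)-\varphi(x+2)}{\tilde p_\infty(x)\psi(x)}.$$
On $(0,1)$ we have $z\le z_0$ and $z\to z_0$. On $(-2,-1)$ we have $z\le0$ and $z\to-\infty$. Elsewhere $z=0$. Therefore $\mathbb E_\infty e^z\to1+p(e^{z_0}-2)<1$, and
$$\mu=z_0\psi(0)\,\frac{\int\psi(x)(\varphi(x)-\varphi(x+2))dx}{\int\tilde p_1}\to z_0 .$$
So for large $K$ the model belongs to $\mathcal C(\rho,B)$, whatever the $\ell_j$. Neither $\psi$ nor $\lambda$ depends on $p$ or on the $\ell_j$.

2) *Simulation.* Call an observation a hit if it lies in $[0,1]$, a visible miss if it lies in $[-2,-1]$, and a hidden miss otherwise. Draw the $\ell_j$ independently and uniformly.

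Define a letter rule $T_K$ as follows. On a hit, a visible miss or a hidden miss, feed $T$ a draw from $\varphi$, $\varphi(\cdot+2)$ or $\varphi(\cdot+\ell)$ respectively, where $\ell$ is a fresh uniform location. Answer queries as if the only hidden bumps were those generated so far. This rule does not depend on $p$.

Fix a horizon $t$ and a change point $\nu\le\infty$. Up to time $t$, the simulation and the real experiment can be coupled to agree, except in three cases.

- An observation cannot be matched. This has probability $o(1)$, since the mixture weights converge and $p_1\to\varphi$.
- The same hidden bump is drawn twice. This has probability $o(1)$.
- A query falls in the support of a hidden bump not yet drawn. This has probability at most $2nM(t)/K^2=o(1)$.

3) *The limit.* Along a subsequence, the survival probability of $T_K$ given each finite word converges. The limits define a randomized rule $T^\circ$.

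A Pollak bound $D$ is equivalent to the linear inequalities
$$\sum_{t=\nu}^{t'}P_\nu(T>t)\le D\,P_\infty(T\ge\nu)\qquad\text{for all }\nu\le t'.$$
These survive averaging over the $\ell_j$ and passage to the limit. A Lorden bound gives the same inequalities restricted to any pre-change word, and all words have positive probability when $p<1/2$.

The rule of Lemma 7(ii), built for the true hit probability, can be run in the real model. Its post-change hit probability tends to one, so $\limsup_KD^*(\gamma)\le D_p(\gamma)+C\log\gamma/\gamma$. This proves both delay claims.

Finally, let $D$ be an integer bounding $\mathcal L_{\rm CADD}(T)$ on the class. Markov's inequality and $L\le C$ give
$$P_\infty(T\le\nu+2D\mid T\ge\nu)\ge\tfrac12C^{-2D-1}.$$
So $T$ has geometric tails uniformly in $K$ and the $\ell_j$. Hence $\gamma\le\mathbb E_\infty T^\circ<\infty$. ∎

**Theorem 9.** *Let $\rho\in(0,1)$ and $B>2^{1/\rho}$. For $\gamma$ large in terms of $\rho$ and $B$, every finite-query rule with $\mathbb E_\infty T\ge\gamma$ throughout $\mathcal C(\rho,B)$ satisfies*
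$$\mathcal R\ge c\max\{\gamma^{-\rho},\,w^{-2}\gamma^{-1/2}\},\qquad\mathcal W\ge\frac{\log\gamma}\rho-C.$$

*Proof.* If $\mathcal R=\infty$, then $\mathcal W=\infty$ as well, so assume $\mathcal R<\infty$. Fix a nondegenerate compact interval inside $(2^{-1/\rho},1/2)$. For large $\gamma$, continuity gives a point $p^\circ$ in this interval and an integer $j\asymp\log\gamma$ with $x_{p^\circ}=(p^\circ)^j$. Let $\epsilon=w^{-2}\gamma^{-1/2}$, and apply Lemma 8 to the four values
$$p_*=2^{-1/\rho}(1+1/\gamma),\qquad\tfrac12,\qquad p_\pm=p^\circ\pm\epsilon.$$

1) *Lorden's criterion.* After every word, $T^\circ$ has delay at most $\mathcal W/\log(1/p_*)$. This also bounds its Pollak delay at $p=1/2$, which is at least $D_{1/2}(\gamma)\ge\log_2\gamma-C$. The bound on $\mathcal W$ follows.

For the rest of the proof we may assume $\mathcal R\le1$. Write $\mathcal R'=\mathcal R+C\log\gamma/\gamma$. It suffices to prove the lower bounds for $\mathcal R'$. Let $d_\nu$ now denote the conditional delay of $T^\circ$ at $\nu$. Restricting to paths of hits and using Jensen's inequality, we get
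$$P_\infty(T^\circ<\nu+w\mid T^\circ\ge\nu)\ge p^{1+d_\nu}-p^w. \tag{10}$$

2) *The rate $\gamma^{-\rho}$.* The delay $d_1$ does not depend on $p$, so the bound at $p_*$ gives $d_1\le\rho\log_2\gamma+C$. At $p=1/2$, inequality (10) then gives
$$\alpha:=P_\infty(T^\circ\le w)\ge c\gamma^{-\rho}.$$
Simulate the first $w$ letters conditionally on survival, and then continue with $T^\circ$. This defines a rule with no larger Pollak delay, whose mean run length is at least $\gamma'=(\gamma-w)/(1-\alpha)>\gamma$. Since $|x\Phi_{1/2}'(x)|\ge1$, Lemma 7(i) gives
$$\mathcal R'\ge D_{1/2}(\gamma')-D_{1/2}(\gamma)\ge\log(\gamma'/\gamma)\ge\alpha-2w/\gamma\ge c\gamma^{-\rho}.$$

3) *The rate $\gamma^{-1/2}$.* The values $p_\pm$ lie on opposite sides of a corner of $\Phi_p$. Indeed,
$$\chi_\pm:=x_{p_\pm}p_\pm^{-j}=\exp(\mp\Theta(\epsilon\log\gamma)).$$
Let $P^\pm$ be the corresponding no-change laws, and let $E=\{\varrho_{T^\circ}<j\}$.

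For $p\le1/2$, every integer $Y$ satisfies
$$Y\ge j+\frac{1-p^{Y-j}}{1-p}+\frac12p^{Y-j}\mathbb 1\{Y<j\}.$$
Apply this at $p_+$ to the variable $Y$ of Lemma 7(i). The formula for $P_\infty(\varrho_T=i)$ and $1/n_0\le x_{p_+}$ give
$$\mathbb EY\ge j+\frac{1-\chi_+(1-P^+(E)/4)}{1-p_+}\ge\Phi_{p_+}(x_{p_+})+\frac{P^+(E)}8.$$
At $p_-$, use instead $Y\ge j-p^{Y-j}\mathbb 1\{Y<j\}$. This gives $\mathbb EY\ge j-2P^-(E)$, whereas $\Phi_{p_-}(x_{p_-})\le j-c\epsilon$. Thus
$$\mathcal R'\ge P^+(E)/8,\qquad\mathcal R'\ge c\epsilon-2P^-(E). \tag{11}$$

It remains to compare the two probabilities. At $p_-$, the right side of (10) is at least $c/\gamma$ for every $\nu$. Hence $P^-(T^\circ>N)\le1/\gamma$ for $N=\lceil\gamma\rceil w^2$.

The log-likelihood ratio of $P^-$ to $P^+$ on $N$ letters is a sum of independent terms. Each has size $O(\epsilon)$ and $P^-$-mean $O(\epsilon^2)$, and $N\epsilon^2\le2w^{-2}$. By Hoeffding's inequality, the sum exceeds one with $P^-$-probability at most $1/\gamma$. Therefore
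$$P^+(E)\ge e^{-1}\big(P^-(E)-2/\gamma\big).$$
Together with (11), this gives $\mathcal R'\ge c\epsilon$. ∎

By (2), SCUSUM satisfies $\mathcal W\le\rho^{-1}\log\gamma+C$. So for $B>2^{1/\rho}$, Theorems 5, 6 and 9 determine both minimax quantities:
$$\inf_T\mathcal R=\gamma^{-\min(\rho,1/2)+o(1)},\qquad\inf_T\mathcal W=\frac{\log\gamma}\rho+O(1).$$
Here the infima are over finite-query rules that meet the false alarm constraint throughout $\mathcal C(\rho,B)$.

## VI. Concluding Remarks

For SCUSUM, the efficiency $\rho$ of the score divides the leading term of both delays. Under Pollak's criterion this loss can be removed, and $\rho$ survives only in the exponent of a vanishing remainder. Under Lorden's criterion the loss is unavoidable in the worst case over the class, since a worst-case history may contain no usable training data. The two criteria, which agree to first order for known densities, thus separate for unnormalized models.

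The powers of $\log\gamma$ in our upper and lower bounds do not match. The parameters of SGSR were chosen to keep the proofs short, and they make $\gamma_0$ far too large for practical use. We have also counted model queries only, and not the arithmetic needed for training. A practical tuning and the exact logarithmic factor remain open.
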